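\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\vf}{\mathit{vf}}
\newcommand{\gread}{\mathsf{read}}
\newcommand{\anti}{\mathsf{anti}}
\newcommand{\avoid}{\mathsf{avoid}}

\title{Bounded Tension: Serializability Verification Beyond Bounded Width via Batched Transaction Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We introduce \emph{tension}, a parameter of transaction histories with a known reads-from relation. Hoshino et al.\ characterize serializability by their CV-rules and decide it in polynomial time when the order forced by the reads has bounded width. Tension never exceeds this width, and it can equal~2 when the width is linear in the number of transactions.

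For tension at most $k$, we sharpen both directions of their characterization. First, it suffices to exclude dependency cycles that have at most $k$ edges outside the forced order or that lie in an antichain. Second, a serial order, if one exists, can be assembled from batches that contain no disjunctive constraint and whose boundaries are each specified by at most $k$ transactions. Serializability is therefore decidable in polynomial time for every fixed bound on tension. In particular, it is enough that the blind writers have bounded width.

We also prove two dichotomies in which every tractable case has bounded tension. One states that excluding a fixed partial order $F$ from the forced order gives a polynomial-time problem if $F$ has at most one comparable pair, and an NP-complete problem otherwise.
\end{abstract}

\section{Introduction}

A transaction history is serializable when its reads can be explained by running the transactions one after another. Deciding this is NP-complete even if the source of every read is known~\cite{Papa,BG}. It is therefore natural to ask which structure in a history makes the problem tractable.

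Hoshino, Mitsunari, Kambayashi, Kurosawa and Nakazono~\cite{CV} approach the question through two conditions on a transaction order. C-rule puts each source before its reader, and V-rule keeps other writers of the item from coming between them. They prove that these conditions characterize serializability, and they obtain a polynomial-time algorithm when the order forced by C-rule has bounded width. This extends the bounded-session algorithm of Biswas and Enea~\cite{BE}. Width, however, charges for all concurrency alike. A thousand read-only transactions on one snapshot already give width one thousand.

We propose a smaller parameter, \emph{tension}. Some transactions, the \emph{openers}, may have to wait because of V-rule. Others, the \emph{closers}, may have to be waited for. Openers are best placed late and closers early, and these aims compete when an opener is forced to come no later than a closer. Tension measures how many such pairs can be mutually unordered. It makes sense for the forced order and for any stronger order, such as one that includes sessions.

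Our results are the following.
\begin{itemize}
\item \textbf{Characterization.} For tension at most $k$, we prove that the CV-rules are satisfiable exactly when two restricted kinds of dependency cycle can be avoided, and exactly when they have a solution in a batched normal form (Theorem~\ref{thm:main}).

\item \textbf{Algorithm.} For fixed $k$, a history of tension at most $k$ with $n$ transactions, size $m$ and arbitrary width $w$ is decided in $O(wn^km)$ time (Theorem~\ref{thm:alg}). Taking $k=w$ recovers the bound of~\cite{CV}. As one consequence, bounded width of the blind writers suffices for polynomial time, however many other transactions are concurrent (Corollary~\ref{cor:cases}).

\item \textbf{Dichotomies.} Bounding the width means excluding an antichain from the forced order. We determine the complexity for every single excluded partial order (Theorem~\ref{thm:forbid}). We also determine it for every hereditary restriction on the forced order and its openers and closers, provided that a fixed number $d\ge2$ of transactions are exempt (Theorem~\ref{thm:hered}). In both settings, each class has bounded tension or is NP-hard.
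\end{itemize}

Section~\ref{sec:background} fixes the model. Section~\ref{sec:tension} defines tension and proves the characterization and the algorithm. Section~\ref{sec:compare} compares tension with width, and Section~\ref{sec:dich} proves the dichotomies. Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss earlier work and open questions.

\section{Background}
\label{sec:background}

This section recalls the model and the two results of~\cite{CV} that we strengthen.

\subsection{Histories and Serial Orders}

A \emph{history} has a set $T$ of $n\ge1$ transactions and a nonempty finite set $D$ of items. A transaction reads each item at most once and writes it at most once. An initial transaction $t_0\notin T$ writes every item. Each read of an item $x$ by a transaction $t$ has a given \emph{source} $\vf(x,t)\ne t$, which writes $x$.

A total order $\prec$ on $T$ is \emph{serial} if, with $t_0$ placed first, the source of each read is the last earlier writer of the item. The history is \emph{serializable} if it has a serial order.

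The \emph{forced order} is the reflexive and transitive closure of the source-to-reader relation on $T$. We assume that this relation is acyclic, since otherwise there is no serial order. A \emph{base order} is a partial order $\le$ on $T$ that contains the forced order. We ask whether some serial order extends a given base order. For the forced order itself, this is serializability.

A base order is given by a directed acyclic graph that generates it. The \emph{size} $m$ is the total number of transactions, operations and edges of this graph. The \emph{width} of a set of transactions is the size of its largest antichain. A \emph{downset} is a set closed downward under $\le$.

\subsection{CV-Rules and Width}

Let $\prec$ be a strict partial order on $T\cup\{t_0\}$ with minimum $t_0$. It satisfies the \emph{CV-rules} if the following hold whenever $\vf(x,i)=j$:
\begin{itemize}
\item \textbf{C-rule:} $j\prec i$.
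\item \textbf{V-rule:} $z\prec j$ or $i\prec z$, for every writer $z\notin\{i,j\}$ of $x$.
\end{itemize}

\begin{theorem}[Hoshino et al.~\cite{CV}]
\label{thm:source}
A history is serializable exactly when some order satisfies the CV-rules. If the forced order has width at most a fixed $w$, this can be decided in $O(n^{w+1}|D|)$ time.
\end{theorem}

A total order satisfies the rules exactly when it is serial, and the rules pass to linear extensions. Hence the characterization also holds relative to a base order.

\section{Tension}
\label{sec:tension}

This section defines tension, uses it to sharpen Theorem~\ref{thm:source}, and derives the algorithm. Throughout, we fix a history and a base order $\le$.

\subsection{Definition}

\subsubsection{Runs}

We first group reads and writes that must stay together, in the manner of Cobra's write combining~\cite{Cobra}. A \emph{blind writer} of $x$ is a transaction in $T$ that writes $x$ without reading it.

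\begin{definition}[Runs and fixed edges]
A \emph{run} $R$ of $x$ consists of a blind writer of $x$, called its \emph{leader} $\ell(R)$, and all transactions reachable from it by source-to-reader steps on $x$. The \emph{initial group} of $x$ consists of the transactions of $T$ reachable in this way from $t_0$. There is a \emph{fixed edge} $u\to v$ if, for some item $x$,
\begin{enumerate}
\item $u\ne v$ read $x$ from the same source and $v$ writes $x$; or
\item $u$ is in the initial group of $x$ and $v$ is a blind writer of $x$.
\end{enumerate}
\end{definition}

The runs and the initial group of $x$ partition the transactions that access $x$. A leader is the minimum of its run. An order \emph{separates} two sets if all of one precedes all of the other.

\begin{lemma}[Run decomposition]
\label{lem:runs}
A linear extension $\prec$ of the forced order is serial if and only if it respects all fixed edges and separates every two runs of the same item.
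\end{lemma}

\begin{proof}
Suppose $\prec$ is serial. V-rule gives the fixed edges of the first kind. By induction along $\prec$, a transaction $t$ accessing $x$ belongs to the run of the last blind writer $b\preceq t$ of $x$, or to the initial group if there is no such $b$. This gives the remaining conditions.

Conversely, assume the conditions and suppose V-rule fails. Choose $j\prec z\prec i$, with $\vf(x,i)=j$ and $z$ a writer of $x$, so that $z$ is as early as possible. For this paragraph, treat the initial group as a run led by $t_0$. All runs of $x$ are then separated. Since $i$ and $j$ lie in one run, $z$ lies in it too and is not its leader. So $z$ reads $x$ from some $j'\prec z$.

If $j'=j$, the fixed edge $i\to z$ is violated. If $j'\prec j$, then $j$ violates V-rule for the read of $z$. If $j\prec j'$, then $j'$ violates it for the read of $i$. The last two cases contradict the choice of $z$.
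\end{proof}

\subsubsection{Openers, Closers and Tension}

The base order already settles some of these requirements. A fixed edge $u\to v$ is \emph{pending} if $u\not<v$. A run is \emph{contested} if the base order fails to separate it from some other run of the same item.

\begin{definition}[Openers and closers]
The set $O$ of \emph{openers} consists of the leaders of contested runs and the transactions at which pending edges end. The set $C$ of \emph{closers} consists of the $\le$-maximal members of contested runs and the transactions at which pending edges start.
\end{definition}

A transaction may belong to both sets.

\begin{definition}[Tension]
A \emph{link} is a pair $(o,c)\in O\times C$ with $o\le c$. It is \emph{strict} if $o\ne c$. Links $(o_1,c_1),\dots,(o_p,c_p)$ are \emph{independent} if $o_i\not\le c_j$ for all $i\ne j$. The \emph{tension} is the largest size of an independent family that contains a strict link, or $1$ if there is no strict link.
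\end{definition}

When no base order is mentioned, tension refers to the forced order.

Transactions from different links of an independent family are distinct and incomparable. Indeed, if $u\in\{o_i,c_i\}$, $v\in\{o_j,c_j\}$ and $u\le v$, then $o_i\le c_j$. Consequently
\begin{equation}
\label{eq:width}
\text{tension}\le\max\bigl\{1,\min\{\operatorname{width}(O),\operatorname{width}(C)\}\bigr\}\le\operatorname{width}(T).
\end{equation}

\begin{example}
\label{ex:gap}
Take items $x_1,\dots,x_p$. For $g\in\{1,2\}$ and $1\le i\le p$, let $a_{g,i}$ write $x_i$, and let $b_{g,i}$ read every $x_j$ from $a_{g,j}$. The openers are the $a_{g,i}$ and the closers are the $b_{g,i}$. Each of these sets is an antichain of size $2p=n/2$. Two links with the same $g$ are never independent, so the tension is~$2$.
\end{example}

\subsubsection{Orientations, Cuts and Batches}

An \emph{orientation} chooses, for every two contested runs of the same item, which of them goes first. Choosing $R$ before $R'$ adds an edge from each maximal member of $R$ to $\ell(R')$. These edges and the pending edges are the \emph{V-edges}. Every V-edge goes from a closer to an opener. The \emph{graph} of the orientation has the V-edges and an edge $u\to v$ for each $u<v$.

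To describe prefixes of a serial order, add a symbol $\top$ above all transactions. For $Q\subseteq C\cup\{\top\}$, define
\begin{align*}
X(Q)&=\{o\in O: o\le c\text{ for some }c\in Q\},\\
K(Q)&=\{o\in O: o<c\text{ for some }c\in Q\},\\
S(Q)&=\{t\in T:\text{every opener }o\le t\text{ lies in }X(Q)\}.
\end{align*}
We call $(X(Q),K(Q))$ the \emph{state} of $Q$ and $S(Q)$ its \emph{cut}. The cut is a downset determined by the state, and $K(Q)\subseteq X(Q)\subseteq S(Q)$. Intuitively, it admits only the openers that $Q$ needs, together with everything that needs no further opener. We write $X(c)$ and $K(c)$ when $Q=\{c\}$.

\begin{definition}[Valid batch]
\label{def:batch}
A \emph{batch} is a pair of downsets $S\subseteq S'$. Put $B=S'\setminus S$. The batch has the following edges.
\begin{itemize}
\item[(B1)] An edge $u\to v$ whenever $v\in B$ and either $u<v$ or $u\to v$ is fixed.
\item[(B2)] An edge from every member of $R$ to $\ell(R')$, for distinct contested runs $R,R'$ of the same item with $\ell(R)\in S'$ and $\ell(R')\in B$, provided that $\ell(R)\in S$ or $|R'|>1$.
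\end{itemize}
The batch is \emph{valid} if all its edges start in $S'$ and they form no cycle.
\end{definition}

Validity involves no disjunctive constraint. Among the contested runs of an item, those begun before the batch come first, unread blind writes come next, and a new run with readers comes last.

\subsection{Main Theorem: Short Cycles and Small Cuts}

We can now state the sharpened characterization.

\begin{theorem}[CV-rules under bounded tension]
\label{thm:main}
Suppose a history has tension at most $k$ under a base order $\le$. The following are equivalent.
\begin{enumerate}
\item Some order extending $\le$ satisfies the CV-rules; equivalently, some serial order extends $\le$.
\item The graph of some orientation has no cycle with at most $k$ V-edges and no cycle whose vertices form an antichain.
\item There are sets $Q_1,\dots,Q_r\subseteq C\cup\{\top\}$, each of size at most $k$, such that
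\[
\emptyset\subseteq S(Q_1)\subseteq\dots\subseteq S(Q_r)=T
\]
and every two consecutive terms form a valid batch.
\end{enumerate}
\end{theorem}

Condition 2 reduces what must be checked to establish serializability. Condition 3 restricts the orders among which a witness must be sought.

\subsubsection{Moves}

The sets in condition 3 come from the following operation. Let $(X,K)$ be a state with $K\ne O$. Call $c\in C\cup\{\top\}$ \emph{fresh} if $K(c)\not\subseteq K$. For a fresh $c$, put
\[
Z(c)=\{e\in O\cap C: e\text{ is not fresh and }e\notin X\cup X(c)\}.
\]
A \emph{move} chooses a $\le$-minimal fresh element $c$ and a set $E\subseteq Z(c)$, and passes to
\[
\bigl(X\cup X(c)\cup E,\ K\cup K(c)\bigr).
\]

\begin{lemma}[Moves are small]
\label{lem:moves}
If the tension is at most $k$, then $|Z(c)|\le k-1$, and the result of every move is the state of a set of size at most $k$.
\end{lemma}

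\begin{proof}
If $c=\top$, then $Z(c)=\emptyset$ and the result is the state of $\{\top\}$. Otherwise choose $o\in K(c)\setminus K$, so that $(o,c)$ is a strict link.

Let $e\in Z(c)$. Since $e\notin X(c)$, we have $e\not\le c$ and $e\ne o$. Since $K(e)\subseteq K$, we have $o\not<e$. No $e'\in Z(c)$ satisfies $e'<e$, as this would give $e'\in K(e)\subseteq K\subseteq X$. Thus $(o,c)$ and the links $(e,e)$ for $e\in Z(c)$ are independent. This proves $|Z(c)|\le k-1$.

Let $(X,K)$ be the state of $Q$. Then $\top\notin Q$, because $K\ne O$. Each $e\in E$ has $K(e)\subseteq K$ and $X(e)=K(e)\cup\{e\}$. So the result of the move is the state of $P=Q\cup E\cup\{c\}$. Choose an inclusion-minimal $Q'\subseteq P$ with the same state. It is an antichain, because $d<d'$ implies $X(d)\subseteq K(d')$. It contains $c$, the only member of $P$ strictly above $o$.

Removing any $d\in Q'$ removes some opener $o_d$ from $X(Q')$ or from $K(Q')$. For $d=c$, take $o_d=o$. We claim that $o_d\not\le d'$ for every other $d'\in Q'$. If $o_d$ leaves $X(Q')$, this is immediate. If it leaves $K(Q')$, then $o_d<d$ and $o_d\not<d'$, and $o_d\ne d'$ because $Q'$ is an antichain. The links $(o_d,d)$ are therefore independent, and $(o,c)$ is strict. Hence $|Q'|\le k$.
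\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

\noindent\textbf{Sufficiency of condition 2.}
We show that the graph of the orientation is acyclic. Otherwise, take a cycle with the fewest V-edges, say $p$ of them. Then $p>k$. Write these edges in cyclic order as $c_i\to o_{i+1}$, with indices modulo $p$, so that $o_i\le c_i$.

If $o_i\le c_j$ for some $i\ne j$, the V-edges leaving $c_j,\dots,c_{i-1}$ lie on a closed walk with fewer than $p$ V-edges, contradicting the choice of the cycle. So the links $(o_i,c_i)$ are independent. As $p>k$, none is strict. The V-edges then form a cycle on an antichain, contrary to condition 2.

A topological order of the graph extends $\le$ and respects all fixed edges. It separates two runs of an item through the base order if one of them is uncontested, and through the orientation otherwise. By Lemma~\ref{lem:runs} it is serial.

\medskip\noindent\textbf{Necessity of condition 2.}
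Orient the contested runs as a serial order extending $\le$ does. By Lemma~\ref{lem:runs}, every edge of the graph agrees with that order.

\medskip\noindent\textbf{Sufficiency of condition 3.}
Sort each set $S'\setminus S$ topologically by the edges of its batch, and concatenate the results. Every batch edge is respected, since it starts in the same batch or an earlier one. By (B1), the resulting order extends $\le$ and respects the fixed edges.

It remains to separate two contested runs of one item. If their leaders lie in different batches, (B2) puts the earlier run before the later leader. If their leaders lie in the same batch and one run has several members, (B2) puts the other run before it. Otherwise both are singletons, which every total order separates. Lemma~\ref{lem:runs} applies.

\medskip\noindent\textbf{Necessity of condition 3.}
Let $\prec$ be a serial order extending $\le$. List the closers in this order as $c_1,\dots,c_{N-1}$, and put $c_N=\top$. For $0\le i\le N$, let $X_i,K_i,S_i$ be the sets associated with $\{c_1,\dots,c_i\}$. They increase with $i$, and $K_N=O$ and $S_N=T$.

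\begin{enumerate}
\item \emph{Reordering.}
Let $s(t)$ be the least $i$ with $t\in S_i$. Every member of $X_i$ occurs no later than $c_i$. So for an opener $o$,
\begin{equation}
\label{eq:stage}
c_i\prec o\quad\Longrightarrow\quad s(c_i)\le i<s(o).
\end{equation}
Let $\prec'$ sort the transactions by $s$, breaking ties by $\prec$. Each $S_i$ is a prefix of $\prec'$. Since the $S_i$ are downsets, $s$ is monotone and $\prec'$ extends $\le$. By \eqref{eq:stage}, it respects the pending edges, and hence all fixed edges.

Every member of a contested run lies at or below a closer of that run. So for contested runs $R,R'$ of one item, \eqref{eq:stage} also gives
\begin{equation}
\label{eq:runs}
R\prec R'\quad\Longrightarrow\quad s(u)<s(\ell(R'))\text{ for all }u\in R.
\end{equation}

\item \emph{Breakpoints.}
Call $i$ a \emph{breakpoint} if $i=0$ or $K_i\ne K_{i-1}$. At the last breakpoint, $K_i=O$ and so $S_i=T$. The batch $\emptyset\subseteq S_0$ is valid: $S_0$ is a downset with no opener, so all edges of the batch follow the base order.

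Now let $p<q$ be consecutive breakpoints. Then $K_{q-1}=K_p$.

\item \emph{The batch $S_p\subseteq S_q$ is valid.}
Since $S_q$ is a prefix of $\prec'$, it suffices to show that all edges of the batch agree with $\prec'$. Step 1 covers (B1). For runs $R,R'$ as in (B2), it suffices by \eqref{eq:runs} to show $R\prec R'$. Suppose instead that $R'\prec R$.

If $\ell(R)\in S_p$, then \eqref{eq:runs} gives $s(\ell(R'))<s(\ell(R))\le p$. This contradicts $\ell(R')\notin S_p$.

If $|R'|>1$, then $R'$ contains a closer $c_i>\ell(R')$, so $\ell(R')\in K_i$. Since $\ell(R')\notin S_p$, we have $\ell(R')\notin K_p=K_{q-1}$. Hence $i\ge q$. Now $c_i\prec\ell(R)$ and \eqref{eq:stage} give $s(\ell(R))>q$, contradicting $\ell(R)\in S_q$.

\item \emph{One move leads from $(X_p,K_p)$ to $(X_q,K_q)$.}
Relative to $K_p$, the element $c_q$ is fresh and no $c_j$ with $j<q$ is fresh. So $c_q$ is a minimal fresh element. For $p<j<q$ we have $X(c_j)\subseteq K_p\cup\{c_j\}$. The required move therefore uses $c=c_q$ and $E=Z(c_q)\cap\{c_j:p<j<q\}$.
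\end{enumerate}

The state at $0$ is that of $\emptyset$. By Lemma~\ref{lem:moves}, the state at each later breakpoint is that of a set of size at most $k$. The cuts at the breakpoints satisfy condition 3.\qed

\subsection{Bounded-Tension Tractability}

The normal form leaves only polynomially many cuts to examine.

\begin{theorem}[Bounded-tension decidability]
\label{thm:alg}
Fix $k\ge1$. For a history with a base order of width $w$ and tension at most $k$, one can decide in $O(wn^km)$ time whether a serial order extends the base order, and construct one if so.
\end{theorem}

\begin{proof}
Compute the transitive closure of the base order and the sets $O$ and $C$. This takes $O(nm)$ time, since each operation is compared with $O(n)$ others on its item. If two readers of one version both write the item, their fixed edges form a cycle and we reject.

Search from the state $(\emptyset,\emptyset)$. Follow a move only if its old and new cuts form a valid batch, and accept on reaching a state with $K=O$. The initial batch $\emptyset\subseteq S(\emptyset)$ is always valid, by the argument in step 2 above. Thus acceptance gives condition 3, and hence a serial order. Conversely, steps 2--4 turn any serial order extending $\le$ into an accepting path.

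By Lemma~\ref{lem:moves}, the search visits $O(n^k)$ states. The minimal fresh elements form an antichain, so each state has at most $w2^{k-1}$ moves. We show that a move costs $O(m)$ time. The minimal fresh elements, the sets $X(c)$, $K(c)$, $Z(c)$ and the new cut are found by graph searches. States are stored as bit vectors in a trie. Validity is tested on a graph of size $O(m)$, as follows.
\begin{itemize}
\item For the base order, use only its generating edges. A path between members of $S'\setminus S$ stays in that set.
\item Each read contributes at most one fixed edge of the first kind.
\item For one item, the fixed edges of the second kind in the batch form a complete bipartite graph. So do the (B2) edges with $\ell(R)\in S$. Replace each nonempty graph of this form by a star through an auxiliary vertex.
\item If two contested runs of one item both have several members and leaders in $S'\setminus S$, then (B2) has a cycle. Otherwise, the remaining (B2) edges for the item all end at one leader.\qedhere
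\end{itemize}
\end{proof}

\begin{remark}[Complexity]
The algorithm does not need to know $k$ and is correct on every input. For the forced order, $m=O(n|D|)$, so \eqref{eq:width} and Theorem~\ref{thm:alg} imply the time bound of Theorem~\ref{thm:source}.

Testing sequential consistency with a given reads-from map is W[1]-hard in the number of threads~\cite{MPV}. This is our problem with one operation per transaction and the threads included in the base order, so the tension is at most the number of threads. Hence no algorithm runs in time $f(k)m^{O(1)}$ unless $\mathrm{FPT}=\mathrm{W}[1]$.
\end{remark}

\section{Tension and Width Compared}
\label{sec:compare}

With the algorithm in place, we derive simple conditions that give polynomial time although the width is unbounded.

\subsection{Restricting Only Some Transactions}

A standard preprocessing step~\cite{Cobra,Pav} removes all pending edges. Add the fixed edges to the base order. Then, whenever the leader of a run $R$ lies below a member of another run $R'$ of the same item, put all of $R$ below $\ell(R')$. Close transitively and repeat. By Lemma~\ref{lem:runs}, every serial extension respects each addition. So in polynomial time we either find a cycle and reject, or obtain a \emph{saturated} base order with the same serial extensions.

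\begin{corollary}
\label{cor:cases}
Fix $k\ge1$. The existence of a serial order extending a base order is decidable in polynomial time under each of the following assumptions.
\begin{enumerate}
\item The transactions that write some item blindly have width at most $k$.
\item The transactions that read some item or write an unread version have width at most $k$.
\item For all $u<v$, the transactions incomparable with both $u$ and $v$ have width less than $k$. For the forced order, it suffices to assume this when $v$ reads from $u$.
\end{enumerate}
\end{corollary}

\begin{proof}
After saturation, every opener is a blind writer. Every closer is either a reader or the sole member of a run. Saturation does not increase the width of any set, so \eqref{eq:width} and Theorem~\ref{thm:alg} give the first two cases.

For the third, take $p$ independent links including a strict link $(u,v)$. The other $p-1$ openers form an antichain incomparable with $u$ and $v$, so $p\le k$. Finally, if $u<v$ in the forced order, some $u'\le v$ reads from $u$. A transaction incomparable with $u$ and $v$ is also incomparable with $u'$.
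\end{proof}

The first case places no restriction on read-only transactions or on transactions that read everything they write. It contains both bounded width and the classical tractable case without blind writes~\cite{Papa}. The second places no restriction on write-only transactions all of whose versions are read. The third replaces the global width bound by a bound for each read. The family in Example~\ref{ex:gap} satisfies none of the three for any fixed $k$, yet has tension $2$.

\subsection{Sessions}

Suppose $T$ is partitioned into totally ordered \emph{sessions}, which the serial order must respect. The \emph{communication graph} joins two sessions if one writes an item that the other accesses. Its \emph{blocks} are its biconnected components, including bridges and isolated vertices. Following the decomposition of Biswas and Enea~\cite{BE}, we may measure tension in each block separately.

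The session of a reader and the sessions that write the item form a clique. Assign each read to a block containing this clique. The \emph{history of a block} keeps the transactions of its sessions, their writes, and the reads assigned to it. Its base order is generated by these sessions and reads; if they form a cycle, we reject.

\begin{corollary}
\label{cor:blocks}
For fixed $k$, serializability with sessions is decidable in polynomial time if the history of every block has tension at most $k$.
\end{corollary}

\begin{proof}
A serial order restricts to a serial order of each block. Conversely, list the blocks so that each shares at most one session with the union of its predecessors. Two total orders that agree on their common elements have a common extension. So serial orders of the blocks can be merged one at a time. The CV-rules for each read hold within its block, and hence in the merged order. Apply Theorem~\ref{thm:alg} to each block.
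\end{proof}

A block with $k$ sessions has tension at most $k$. The corollary therefore includes the tractability of bounded blocks~\cite{BE} and of tree topologies~\cite{MPV}.

\section{Dichotomies}
\label{sec:dich}

We now show that, for two general ways of restricting the forced order, Theorem~\ref{thm:alg} covers every tractable case unless $\mathrm{P}=\mathrm{NP}$. In this section the base order is the forced order.

\subsection{Dichotomy Theorems}

For a partial order $F$, a history is \emph{$F$-free} if no induced suborder of its forced order is isomorphic to $F$. Theorem~\ref{thm:source} treats the case in which $F$ is an antichain.

\begin{theorem}[One excluded order]
\label{thm:forbid}
Let $F$ be a nonempty finite partial order. If $F$ has at most one pair $u<v$, then $F$-free histories have tension at most $|F|$, and their serializability is decidable in polynomial time. Otherwise, it is NP-complete.
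\end{theorem}

The second classification also takes the roles of transactions into account. A \emph{marked order} is a finite partial order in which each element may be marked as an opener, as a closer, or as both. Links and independence are defined from the marks. A class $\mathcal K$ of marked orders is \emph{hereditary} if it is closed under isomorphism and induced marked suborders.

Let $\mathcal H(\mathcal K,d)$ be the class of histories with the following property. After at most $d$ transactions are deleted from the forced order, the remaining order can be marked so that it belongs to $\mathcal K$, with every remaining opener or closer of the history carrying the corresponding mark. Additional marks are allowed.

\begin{theorem}[Hereditary restrictions with exempt transactions]
\label{thm:hered}
Fix a hereditary class $\mathcal K$ and an integer $d\ge2$. If the independent families in members of $\mathcal K$ have bounded size, then $\mathcal H(\mathcal K,d)$ has bounded tension, and serializability on it is decidable in polynomial time. Otherwise, serializability is NP-hard already on $\mathcal H(\mathcal K,2)$.
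\end{theorem}

\subsection{History Construction}

We reduce from the following problem, which is NP-complete~\cite{Bokal}: given a loopless digraph $G$, can its vertices be partitioned into two sets that each induce an acyclic subgraph?

We use three gadgets, each occurrence on a new item. The last two columns give the exact requirement imposed by the CV-rules and the pair added to the forced order.
\begin{center}
\small
\begin{tabular}{llll}
\hline
Gadget & Operations & Requirement & Forced\\
\hline
$\gread(u,v)$ & $u$ writes; $v$ reads from $u$ & $u\prec v$ & $u<v$\\
$\anti(u,v)$ & $v$ writes; $u$ reads from $t_0$ & $u\prec v$ & none\\
$\avoid(z;u,v)$ & $u,z$ write; $v$ reads from $u$ & $z\prec u\prec v$ or $u\prec v\prec z$ & $u<v$\\
\hline
\end{tabular}
\end{center}

Create a transaction $z_u$ for each vertex $u$. For each arc $e=(u,v)$, create transactions $a_e,b_e$ with the gadgets $\anti(a_e,z_v)$ and $\anti(z_v,b_e)$. Complete this history in four ways.
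\begin{itemize}
\item $h_1$: add $\avoid(z_u;a_e,b_e)$ for each arc $e=(u,v)$, and $\anti(a_e,b_f)$ for all arcs $e,f$.
\item $h_2$: proceed as for $h_1$, with $\gread(a_e,b_f)$ in place of $\anti(a_e,b_f)$.
\item $h_3$: add two transactions $y,y'$ with $\gread(y,y')$. For each arc $e=(u,v)$, add $\avoid(z_u;a_e,y')$ and $\avoid(z_u;y,b_e)$.
\item $h_4$: in $h_3$, split every transaction $t\in T\setminus\{y,y'\}$ into $t^-$ and $t^+$. The transaction $t^-$ performs the writes of $t$, writes one new item, and replaces $t$ as a source. The transaction $t^+$ performs the reads of $t$ and also reads from $t^-$ every item that $t^-$ writes.
\end{itemize}
The last history is well defined because no transaction of $h_3$ reads and writes the same item. All four can be built in polynomial time.

\begin{lemma}
\label{lem:hard}
Each of $h_1,\dots,h_4$ is serializable if and only if $G$ can be partitioned into two acyclic sets.
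\end{lemma}

\begin{proof}
Take a serial order of $h_1$, $h_2$ or $h_3$. In the first two cases, call a vertex $u$ \emph{early} if $z_u$ precedes some $a_f$; it then precedes every $b_e$. In the third, call $u$ early if $z_u\prec y'$. Call the other vertices \emph{late}. For an arc $e=(u,v)$, the gadgets give
\[
z_u\prec a_e\prec z_v\quad\text{if $u$ is early},\qquad
z_v\prec b_e\prec z_u\quad\text{if $u$ is late}.
\]
So neither class contains a cycle.

For $h_4$, call $u$ early if $z_u^-\prec y'$. If $u$ is early, V-rule for the read of $y'$ from $a_e^-$ gives $z_u^-\prec a_e^-\prec a_e^+\prec z_v^-$. If $u$ is late, then $y\prec z_u^-$, and V-rule for the read of $b_e^+$ from $y$ gives $z_v^-\prec z_v^+\prec b_e^-\prec b_e^+\prec z_u^-$. Again neither class contains a cycle.

Conversely, let $V_1,V_2$ be a partition into acyclic sets. List the transactions as follows.
\begin{enumerate}
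\item For each $v\in V_1$, in topological order: the $a_e$ for arcs entering $v$, and then $z_v$.
\item The remaining $a_e$; then $y,y'$, if present; then the $b_e$ for arcs ending in $V_1$.
\item For each $v\in V_2$, in reverse topological order: $z_v$, and then the $b_e$ for arcs entering $v$.
\end{enumerate}
Every $a_e$ precedes every $b_f$, with $y,y'$ between them if present. For $e=(u,v)$ we have $a_e\prec z_v\prec b_e$. Moreover, $z_u\prec a_e$ if $u\in V_1$, and $b_e\prec z_u$ if $u\in V_2$. Thus all gadgets of $h_1,h_2,h_3$ are satisfied. Replacing each split transaction $t$ by the consecutive pair $t^-,t^+$ gives a serial order of $h_4$.
\end{proof}

\subsection{Proofs of the Dichotomies}

\begin{proof}[Proof of Theorem~\ref{thm:forbid}]
If the tension exceeds $|F|$, the forced order contains an induced two-element chain together with $|F|$ isolated elements. This suborder contains every $F$ of that size with at most one comparable pair. Theorem~\ref{thm:alg} now gives the first assertion.

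Suppose $F$ has at least two comparable pairs. The forced order of $h_1$ has only the pairs $a_e<b_e$. So if some element of $F$ belongs to two comparable pairs, then $h_1$ is $F$-free. Otherwise, $F$ contains two mutually incomparable two-element chains. The comparable pairs of $h_2$ are exactly $a_e<b_f$ for all $e,f$, so $h_2$ is $F$-free. Lemma~\ref{lem:hard} gives NP-hardness in either case. A serial order certifies membership in NP.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hered}]
Suppose independent families in $\mathcal K$ have size at most $b$. Each deleted transaction belongs to at most one link of an independent family. Hence $\mathcal H(\mathcal K,d)$ has tension at most $b+d$, and Theorem~\ref{thm:alg} applies.

Otherwise, $\mathcal K$ has arbitrarily large independent families with no strict link, or arbitrarily large ones with only strict links.

In the first case, $\mathcal K$ contains every antichain whose elements all carry both marks. Deleting $y,y'$ from the forced order of $h_3$ leaves an antichain. So $h_3\in\mathcal H(\mathcal K,2)$ for every $G$.

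In the second case, for every $p$ the class $\mathcal K$ contains $p$ mutually incomparable two-element chains, with each lower element marked as an opener and each upper element as a closer. Deleting $y,y'$ from the forced order of $h_4$ leaves exactly the chains $t^-<t^+$. No $t^+$ is an opener, since it writes nothing. No $t^-$ is a closer, since it reads nothing and every run containing it also contains $t^+$. So $h_4\in\mathcal H(\mathcal K,2)$ for every $G$. Lemma~\ref{lem:hard} completes both cases.
\end{proof}

\section{Related Work}
\label{sec:related}

\subsection{Characterizations and Tractable Cases}

Papadimitriou~\cite{Papa} described serializability by polygraphs, and Bernstein and Goodman~\cite{BG} by multi-version serialization graphs. Our orientations are a form of these constructions. The closest work is that of Hoshino et al.~\cite{CV}, whose characterization and width bound we strengthen. Their results, apart from the running times, are mechanized in Lean; ours are not.

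Biswas and Enea~\cite{BE} proved tractability for boundedly many sessions and for bounded blocks. Mathur, Pavlogiannis and Viswanathan~\cite{MPV} treated shared-memory executions with boundedly many threads or a tree topology. Our results enlarge these tractable classes. We do not claim faster algorithms within them when tension and width coincide. In another direction, Tan~\cite{Tan} gives subexponential algorithms for ordering problems with a near-linear number of local constraints, with no assumption on the precedence order.

\subsection{Techniques}

Runs and saturation are adapted from Cobra~\cite{Cobra} and from the closure of Pavlogiannis~\cite{Pav}. Bui et al.~\cite{Bui} reduce a prefix search by executing harmless events eagerly. Placing unread writes before a visible one recalls Thomas's write rule~\cite{Thomas}. The shortening of cycles for condition 2 is the strict alternating cycle argument of dimension theory~\cite{Trotter}. The principle that excluding a large induced matching leaves polynomially many unions of neighborhoods is also known; see Prisner~\cite{Prisner} for its complementary form.

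What is new here, to our knowledge, is the parameter, the batched normal form and the two dichotomies. The counting principle alone does not give Theorem~\ref{thm:alg}, because bounded tension permits arbitrarily large independent families of non-strict links, and hence exponentially many cuts. Batches pass over those cuts with a single acyclicity test.

\section{Conclusion}
\label{sec:conclusion}

Under bounded tension, the CV-rules need to be checked only against restricted cycles, and they admit solutions assembled from a polynomial family of cuts. This extends polynomial-time serializability checking to histories of unbounded width, including all those whose blind writers have bounded width. Unless $\mathrm{P}=\mathrm{NP}$, bounded tension is exactly the condition for tractability when one order is excluded, and also under hereditary restrictions with a fixed number $d\ge2$ of exempt transactions.

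Two questions remain open. One is to classify hereditary restrictions with no exempt transactions. The other is to measure the tension of histories produced by deployed concurrency control protocols.

\end{document}
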